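\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\setlist{nolistsep}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vis}{vis}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{On the Equivalence of Learning from Label Proportions\\ and Agnostic Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{Learning from Label Proportions} (LLP), a classifier for individuals is trained on bags that carry only their fraction of positive labels. Yu et al.\ proposed a model in which each bag is a random sample from a population of its own. With noise-free labels, polynomially many such bags determine the classifier. We ask when it can be found \emph{efficiently}. First, we show that for statistical query learners this noise-free problem is as hard as agnostic learning, in which individual labels are seen but are arbitrarily noisy. This holds for every hypothesis class and every instance distribution, and there is a converse reduction. The proof constructs populations under which the exact label count looks independent of the bag. Second, we determine the cost of learning majorities over the uniform distribution on $d$ bits from bags of size $r$. It is $\exp(\Theta(\sqrt{r\log d}))$ for $\log d\lesssim r\le d$. The algorithm matches proportions under a highly asymmetric loss. The lower bound is unconditional for learners that use bag averages, and extends to all statistical query learners if noisy sparse parities are hard. We also show, without assumptions, that halfspaces with small weights have polynomial statistical query complexity exactly up to bag size $O(\log d)$.
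\end{abstract}

\section{Introduction}

Vote totals are published by precinct, diagnoses by hospital, and purchases by advertising campaign. The attributes of the people in each group are often known, and \emph{Learning from Label Proportions} (LLP) asks for a model of the individual labels. Such groups are not samples from one common distribution, since precincts differ from each other. They are not arbitrary lists either, since chance decides who appears in them. Yu, Choromanski, Kumar, Jebara and Chang \cite[Section 6.2]{yu} captured both facts by taking the instances to be \emph{conditionally independent given the bag}. They asked when and why LLP is possible, and gave statistical conditions under which matching the proportions recovers the labels.

The computational side of their question has been studied at two extremes. If all instances are \emph{iid}, the proportions give unbiased estimates of supervised statistics \cite{easy}. Halfspaces can then be learned in polynomial time at every bag size. If the bags are arbitrary, fitting a halfspace is NP-hard already for pairs \cite{saket21}. The conditionally independent model seems close to the first extreme, because every bag contains fresh sampling fluctuations and its count responds to them exactly. This paper shows that the impression is wrong, and identifies what governs the cost.

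Our first result relates LLP to \emph{agnostic learning} (Section \ref{sec:equiv}). For every hypothesis class and instance distribution, an efficient agnostic learner gives an efficient LLP learner. Conversely, an efficient statistical query learner for LLP gives an efficient agnostic learner, although it is only promised to work on noise-free labels and exact proportions. For learners that access a bag through averages, as gradient methods for LLP do, the two reductions form an exact equivalence.

Second, we determine how the cost grows with the bag size $r$ (Section \ref{sec:half}). For majorities on the uniform cube of dimension $d$, we give an algorithm of cost $\exp(O(\sqrt{r\log d}))$ and a matching lower bound. For halfspaces with small weights under general distributions, polynomial cost is possible exactly when $r=O(\log d)$.

All our lower bounds concern statistical query learners. We do not prove hardness for arbitrary algorithms, and parities show that the first result needs some such restriction. Section \ref{sec:app} discusses consequences for loss design and for the release of aggregates.

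\section{Related Works}

\textbf{Guarantees for LLP.}
For \emph{iid} instances, the sample complexity is now well understood \cite{easy,li,nearly,applebaum}. Other works allow the class priors to vary between bags, while the distribution of an instance given its label stays fixed \cite{quadrianto,scott}. Gaussian halfspaces are efficiently learnable under that assumption \cite{brahmbhatt}. Ma et al.\ \cite{ma} study moment matching when bag formation may depend on the attributes. In the model studied here the populations differ arbitrarily, and our concern is computation.

\textbf{Hardness of LLP.}
Saket \cite{saket21,saket22} and Guruswami and Saket \cite{guruswami} prove NP-hardness of fitting worst-case bags by hypotheses of a prescribed form. Fish and Reyzin \cite{fish} prove hardness of matching a single proportion. These results do not apply to conditionally independent instances, for which bags of constant size are easy (Theorem \ref{thm:sq}). Our bounds allow any output hypothesis.

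\textbf{Agnostic learning and statistical queries.}
The two models are due to \cite{kss} and \cite{kearns}. We use the standard method of answering queries from a reference distribution \cite{bfjkmr,fgrvx}, with nearly orthogonal hidden directions as in \cite{dks}. We also use distribution-specific agnostic boosting \cite{feldman,kk}. The correlation of parity with majority was used for agnostic hardness in \cite{kkms}, and its correlation with polynomial thresholds \cite{abfr} in \cite{daniely}. One-sided polynomial approximation was used for reliable learning in \cite{kt}. The new ingredients here are Theorem \ref{thm:hide} and Lemma \ref{lem:loss}.

\section{The Learning Setting: Conditionally Independent Instances}

Let $P$ be a distribution on $\X\subseteq\mathbb{R}^d$, and write $\ip fg=\E_P[fg]$. In statements about running time, $\X=\{-1,1\}^d$. Let $\HH$ be a class of functions $\X\to\{0,1\}$. A bag is a tuple $\tilde x=(x_1,\dots,x_r)$ with $r\ge2$, and $\bar g=\frac1r\sum_i g(x_i)$ is the average of $g$ over it. The letters $c,C$ denote positive absolute constants that may change from line to line.

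\begin{definition}
A distribution $D$ over bags is \emph{conditionally independent} (CI) if a bag can be generated by drawing a random distribution $\mu$ on $\X$, the population, and then drawing $x_1,\dots,x_r$ \emph{iid} from $\mu$. The \emph{marginal} of $D$ is the law of $x_1$.
\end{definition}

On a finite domain, finitely many populations suffice by Carath\'eodory's theorem, so this is the mixture model of \cite{yu}.

The learner sees independent pairs $(\tilde x,S)$, where $\tilde x\sim D$ and $S=\sum_i h(x_i)$ is the exact count of an unknown $h\in\HH$. It \emph{learns $(\HH,P)$ from proportions} with error $\epsilon$ if, for every $h\in\HH$ and every CI distribution with marginal $P$, it outputs $g$ with $P(g\ne h)\le\epsilon$ with probability at least $2/3$.

Conditioning on $\mu$ shows that every bounded real function $g$ satisfies
\begin{equation}\label{eq:square}
\E(\bar g-\bar h)^2=\tfrac1r\,\E_P(g-h)^2+\tfrac{r-1}r\,\E\big[(\E_\mu[g-h])^2\big]\ \ge\ \tfrac1r\,\E_P(g-h)^2 .
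\end{equation}
Together with the generalization bound \cite[Theorem 1]{yu}, this shows that $\mathrm{poly}(VC(\HH),r,1/\epsilon)$ bags suffice. The obstacles below are therefore computational.

An \emph{agnostic} learner for $(\HH,P)$ sees individual examples with $x\sim P$ and an arbitrary conditional law of the label. With probability at least $2/3$, it must come within $\epsilon$ of the smallest error in $\HH$.

\section{The Framework: Statistical Queries on Bags}

A \emph{query} is a function $\phi:\X^r\times\{0,\dots,r\}\to[-1,1]$. A \emph{statistical query} (SQ) learner chooses queries adaptively, and receives $\E_D\phi(\tilde x,S)$ up to an additive tolerance. It has \emph{query complexity} $T$ if it asks at most $T$ queries, with tolerance $1/T$. It has \emph{cost} $T$ if it also runs in time $T$, writing its queries and its output as circuits. Such a learner can be simulated in time $\mathrm{poly}(T,r,d)$ from sampled bags. A learner is \emph{efficient} if its cost or running time is polynomial in $d$, $r$ and $1/\epsilon$. The same terms apply to agnostic learners, with queries on single examples.

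\begin{definition}
An SQ learner of cost $T$ is \emph{pooled} if each query has the form $\phi(\tilde x,s)=\Phi\big(s,\sum_i f(x_i)\big)$ for some $\Phi$ and some $f:\X\to\{0,\dots,T\}$.
\end{definition}

A constant number of sums can be packed into one by using a large base. So, at polynomial cost, a pooled query can be any function of the count and of a constant number of discretized bag averages. For example, a partial derivative of a proportion loss $L(\bar g_w-s/r)$ is $L'(\bar g_w-s/r)\,\overline{\partial g_w}$, whatever the instance model $g_w$. The estimators of \cite{easy,li,applebaum} are also built from such averages.

\section{Relating Label Proportions to Agnostic Learning}\label{sec:equiv}

\begin{theorem}\label{thm:equiv}
Let $(\HH,P)$ be any sequence of classes and distributions indexed by $d$.
\begin{enumerate}[label=(\alph*)]
\item $(\HH,P)$ has an efficient pooled learner from proportions if and only if it has an efficient agnostic SQ learner.
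\item If it has an efficient SQ learner from proportions, pooled or not, then it has an efficient agnostic learner.
\item If it has an efficient agnostic learner, then it has an efficient learner from proportions.
\end{enumerate}
\end{theorem}

The proofs of all results are in the appendix. The reductions preserve $P$ and do not need to know it, so the theorem also holds for distribution-free learning. In (b), bags of size $O(\epsilon^{-2}\log(d/\epsilon))$ give agnostic accuracy $\epsilon$, and the size may be taken odd.

The words ``SQ learner'' in (b) cannot be replaced by ``learner'' in this last statement unless noisy parities are easy. For odd $r$, Gaussian elimination on the counts modulo $2$ learns parities from proportions.

\subsection{Hiding an Exact Count}

Theorem \ref{thm:equiv} rests on a construction that makes the count look independent of the bag. Fix $h:\X\to\{0,1\}$ and $\psi:\X\to[-1,1]$ with
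\begin{equation}\label{eq:setup}
\E_P h=p,\qquad \E_P\psi=0,\qquad \ip h\psi=\gamma>0 .
\end{equation}
One should think of $\psi$ as a function that is correlated with $h$ but is hard to find. For $|a|\le1/2$, let $P_a=(1+a\psi)P$.

The \emph{P\'olya urn} $U_Q$ draws $x_{i+1}$ from $(rQ+\delta_{x_1}+\dots+\delta_{x_i})/(r+i)$. Equivalently, it samples \emph{iid} from a Dirichlet process with base measure $rQ$ \cite{bm}. The \emph{reference distribution} $\N_p$ draws $\tilde x$ from $U_P$. Independently, it draws
\[
s=\mathrm{Bin}\big(5r,\tfrac{2+p}5\big)-2r,\quad\text{clipped to }[0,r].
\]
It depends on $h$ only through $p$, and it does not depend on $\psi$.

\begin{definition}
A \emph{slice} of a query $\phi$ is a function $g(x)$ obtained by fixing $s$ and $j<r$ of the instances, and putting $x$ in all other positions. For a \emph{random slice}, draw $s$ as in $\N_p$, draw $a\in[-\frac12,\frac12]$ and $j\in\{0,\dots,r-1\}$ uniformly, and fill $j$ uniformly chosen positions with $j$ draws of $U_{P_a}$. The \emph{visibility} of $\psi$ to $\phi$ is $\vis_\psi(\phi)=(\E\ip g\psi^2)^{1/2}$, where $g$ is a random slice.
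\end{definition}

\begin{theorem}\label{thm:hide}
There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. For all $P,h,\psi$ as in \eqref{eq:setup} and all $r\ge2$, there is a CI distribution $D$ with marginal exactly $P$ such that every query satisfies
\[
\big|\E_D\,\phi(\tilde x,S)-\E_{\N_p}\phi\big|\ \le\ r^{C_0}\Big(\vis_\psi(\phi)+e^{-c_0\gamma^2r}\Big).
\]
\end{theorem}

Thus, once $r$ is well above $1/\gamma^2$, a query that tells the true counts from the independent counts of $\N_p$ contains a predictor for $\psi$.

The mechanism is Simpson's paradox. Within a population, bags that look more positive have larger counts. Moving a population along $\psi$ changes its proportion but not its appearance. This freedom lets us create the opposite correlation between populations. The work is to cancel the two effects for all queries at once, while keeping the count exact and the instances conditionally independent.

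\section{The Cost of Learning Halfspaces}\label{sec:half}

Throughout this section $\epsilon\in(0,0.4]$ is fixed and $d$ is large. Constants in $O(\cdot)$ may depend on $\epsilon$.

\subsection{The Exponent for Majorities}

A \emph{majority} is a function $h_V(x)=\one[\sum_{j\in V}x_j>0]$ with $|V|$ odd. Write $\chi_V(x)=\prod_{j\in V}x_j$. The \emph{noisy $k$-sparse parity} problem is to find a set $V$ of size $k$ from uniform examples labeled by $\chi_V$, where each label is flipped with probability $1/4$.

\begin{theorem}\label{thm:maj}
Let $P$ be uniform on $\{-1,1\}^d$ and let $\HH$ be the class of majorities. There is an absolute constant $K$ such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item For $r\ge\log d$, there is a pooled learner of cost $\exp(O(\sqrt{r\log d}))$. For the class of all halfspaces, there is one of cost $\exp\big(O(\sqrt{r\log d}\,\log^2(2r/\log d))\big)$.
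\item For $K\log d\le r\le d$, every pooled learner has cost at least $\exp(c\sqrt{r\log d})$.
\item For $K\log d\le r\le d$, let $k$ be the largest odd integer not above $\sqrt{r/\log d}$. Any SQ learner of cost $T$ gives an algorithm for noisy $k$-sparse parity that runs in time $(Td)^C$.
\end{enumerate}
\end{theorem}

Noisy $k$-sparse parity is conjectured to need time $d^{\Omega(k)}$ in this range; see \cite{valiant} for algorithms. Under that conjecture, (c) extends (b) to all SQ learners.

The algorithm in (a) is empirical proportion risk minimization \cite{yu} over low-degree polynomials. Its loss punishes underestimates exponentially more than overestimates. For $0<\lambda\le1/2$, let
\[
L_\lambda(\xi)=\xi_++\tfrac4\lambda\, e^{\lambda^2r}\,\xi_-,\qquad \xi_\pm=\max(\pm\xi,0).
\]

\begin{lemma}\label{lem:loss}
For every CI distribution with marginal $P$ and every bounded $g:\X\to\mathbb{R}$,
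\[
\E_P|g-h|\le\tfrac4\lambda\,\E\, L_\lambda(\bar g-\bar h).
\]
\end{lemma}

The factor $4/\lambda$ does not depend on the bag size. Moreover, a polynomial that lies above $h$ never pays the exponential penalty. Degree $O(\lambda^{-2})$ is then enough, and the cost is $d^{O(\lambda^{-2})}e^{O(\lambda^2r)}$. Theorem \ref{thm:hide} shows the same trade-off from the other side, with $\gamma$ in the place of $\lambda$.

\subsection{Queries of Unlimited Power}

The next lower bounds use no assumption. They allow any function of the whole bag as a query, including one that performs exhaustive search.

\begin{theorem}\label{thm:sq}
\begin{enumerate}[label=(\alph*)]
\item Let $\HH$ consist of the halfspaces $\one[w\cdot x>0]$ on $\{-1,1\}^d$ with $w\in\mathbb{Z}^d$ and $\|w\|_1\le d$. There is an SQ learner of cost $2^{O(r)}\mathrm{poly}(d)$ that works for every $P$. For some $P$, every SQ learner has query complexity at least
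\[
r^{-C}\exp\big(c\min\{r,\ (\log d/\log\log d)^2\}\big).
\]
\item For halfspaces under the standard Gaussian distribution and $r\le d$, every SQ learner has query complexity at least $r^{-C}\exp(c\,r^{1/3})$.
\end{enumerate}
\end{theorem}

For $r\le d$, part (a) says that the complexity is polynomial in $d$ if and only if $r=O(\log d)$. Its upper bound simply discards every bag whose proportion is not $0$ or $1$. For $r$ between $C\log d$ and $(\log d/\log\log d)^2$, no SQ learner improves on this by more than a constant factor in the exponent.

\section{Applications}\label{sec:app}

\textbf{Choosing the proportion loss.}
The weights in $L_\lambda$ are polynomial in $r$ when $\lambda\approx r^{-1/2}$, and our analysis then needs degree of order $r$. Exponential asymmetry lowers the degree to order $\sqrt{r/\log d}$. The gain comes from rare bags whose counts are unusually large. These play the role that pure bags play in \cite{yu}, but they are far more frequent.

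\textbf{Releasing aggregates.}
If individuals are assigned to bags at random, then $\E[f(x_1)(S-(r-1)p)]=\ip fh$ for all $f$. Every supervised SQ learner can then be run on the counts \cite{easy}. Theorems \ref{thm:maj} and \ref{thm:sq} rule out an efficient SQ correction of this kind for bags with arbitrary populations. A publisher who wants the counts to be useful therefore has a computational reason to randomize the bags. Our hard populations are specially constructed, so the results are not a privacy guarantee for a given data set.

\section{Conclusion}

For conditionally independent instances, noise-free LLP by pooled queries is equivalent to agnostic learning by statistical queries. For majorities the resulting cost is $\exp(\Theta(\sqrt{r\log d}))$, and proportion matching with an asymmetric loss attains it. Two questions remain. One is whether halfspaces are hard in this model for all polynomial-time algorithms under a standard assumption. The other concerns repeated instances: our hard bags contain them, as in sampling with replacement, and we do not know whether Theorem \ref{thm:equiv} survives without them.

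\section{Appendix}

\subsection{Proof of Theorem \ref{thm:hide}}

We write $\delta$ for quantities of the form $r^Ce^{-c\gamma^2r}$. If $\gamma^2r<1$, or if one of the finitely many $\delta$ below exceeds $1/2$, the claim holds trivially for $D=P^r$ and suitable $c_0,C_0$. We assume otherwise, so $1/\gamma\le\sqrt r$.

Since $\gamma=\ip h\psi=\ip{h-1}\psi$, we have $\gamma\le\min(p,1-p)$. Put
\[
p_a=\E_{P_a}h=p+a\gamma,\qquad f_a=\frac{h\psi}{1+a\psi},\qquad J_a=\sum_{i=1}^r f_a(x_i).
\]
Let $I$ be the set of integers $s$ with $|s-rp|\le\gamma r/4$. Then $I\subseteq[0,r]$. Integrals over $a$ run over $[-\frac12,\frac12]$.

The idea comes from the Margulis--Russo formula \cite{russo}. As $a$ increases, the count passes through each $s\in I$, and $J_a$ measures its speed. We show that the bags with count $s$, weighted by this speed, look like $U_P$. We then mix over $s$ in a way that restores conditional independence.

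\medskip\noindent\textbf{Step 1: Poisson clusters.}
A \emph{cluster} is a pair $\xi=(x,n)$ with $n\ge1$, and stands for $n$ copies of $x$. Define the finite measure $\kappa(dx,n)=P(dx)\,r2^{-n}/n$. Let $\omega$ be a Poisson process of clusters with intensity $(1+a\psi)\kappa$. Write $\E_a$ and $\|\cdot\|_a$ for its expectation and $L^2$ norm.

Let $N=\sum n$ and $S=\sum nh(x)$, summed over the clusters of $\omega$. For $0<z<2$,
\begin{equation}\label{eq:pgf}
\E_a z^N=(2-z)^{-r},\qquad \E_a z^S=(2-z)^{-rp_a}.
\end{equation}
In particular $\pi:=\PP(N=r)=4^{-r}\binom{2r-1}r\ge1/(4\sqrt r)$ does not depend on $a$. Given $N=j$, listing the instances in random order gives $j$ draws of $U_{P_a}$. This is the Poisson form of the Ewens sampling formula \cite{abt}.

For a complex $g\in L^2(\kappa)$, define operators on bounded functions $F(\omega)$ by
\[
A_gF(\omega)=\int F(\omega+\xi)\,g(\xi)\,\kappa(d\xi),\qquad \Delta_g=A_g-\kappa(g),
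\]
where $\omega+\xi$ is $\omega$ with one cluster added. These operators commute and are linear in $g$. They satisfy
\begin{align}
\tfrac{d}{da}\E_aF&=\E_aA_\psi F,\label{eq:der}\\
\E_aA_gF&=\E_a\Big[F\sum_{\xi\in\omega}\frac{g(\xi)}{1+a\psi(\xi)}\Big],\label{eq:mecke}\\
|\E_a\Delta_{g_1}\cdots\Delta_{g_l}F|&\le\sqrt{l!}\ \|F\|_a\prod_{i=1}^l\sqrt2\,\|g_i\|_{L^2(\kappa)}.\label{eq:fock}
\end{align}
For \eqref{eq:der}, differentiate $\E_aF=e^{-\kappa(1)}\sum_l\frac1{l!}(A_1+aA_\psi)^lF(\emptyset)$, which holds because $\kappa(\psi)=0$. Equation \eqref{eq:mecke} is Mecke's formula \cite[(2.11)]{lp}. For \eqref{eq:fock} we use the Fock space isometry \cite[Theorem 1.1]{lp}. With $D_\xi F(\omega)=F(\omega+\xi)-F(\omega)$, it states that
\[
\|F\|_a^2=\sum_{l\ge0}\frac1{l!}\int|\E_aD_{\xi_1}\cdots D_{\xi_l}F|^2\prod_i(1+a\psi(\xi_i))\,\kappa(d\xi_i).
\]
Now \eqref{eq:fock} follows from Cauchy--Schwarz and $1+a\psi\ge1/2$.

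\begin{lemma}\label{lem:cross}
Let $|F|\le1$ vanish unless $N=r$, and let $G=A_\psi F$. For every $s\in I$,
\[
\Big|\int\E_a\big[F\,\one_{S=s}\,J_a\big]\,da-\E_0F\Big|\le Cr\Big(\int\|G\|_a\,da+e^{-c\gamma^2r}\Big).
\]
\end{lemma}

\begin{proof}
For complex $z$ in the annulus $|\log|z||\le1/8$, define
\[
v_z(x,n)=h(x)\psi(x)\sum_{j=0}^{n-1}z^{-j},\qquad u_z=\frac{v_1-v_z}{1-z^{-1}} .
\]
Both are polynomials in $z^{-1}$ of modulus at most $n^2e^{n/8}$. Since $e^{1/4}<2$, their $L^2(\kappa)$ norms are at most $C\sqrt r$, and $|\kappa(u_z)|\le Cr$. Summing the series gives
\[
\beta_z:=\kappa(v_z)=\gamma r\,\frac{\log(2-z^{-1})}{1-z^{-1}} .
\]
The fraction is holomorphic and has no zero for $|z|>1/2$. Hence $|\beta_z|\ge c\gamma r$ on the annulus.

We first invert $A_{v_z}$ approximately. Put $M_z=-\Delta_{v_z}/\beta_z=1-A_{v_z}/\beta_z$. Write $A_{u_z}=\kappa(u_z)+\Delta_{u_z}$ and apply \eqref{eq:fock}. For every bounded $H$,
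\begin{equation}\label{eq:neumann}
|\E_aA_{u_z}M_z^lH|\le Cr\sqrt{(l+1)!}\,\Big(\frac{C}{\gamma\sqrt r}\Big)^l\|H\|_a\le Cr\,2^{-l}\|H\|_a .
\end{equation}
The second inequality holds for $l\le m:=\lfloor c\gamma^2r\rfloor$, with $c$ small. Define
\[
B_z=\beta_z^{-1}\sum_{l<m}M_z^l,\qquad K_z=\frac1{1-z^{-1}}+A_{u_z}B_z .
\]
By \eqref{eq:neumann},
\begin{equation}\label{eq:K}
|\E_aK_zH|\le\big(|1-z^{-1}|^{-1}+C/\gamma\big)\|H\|_a .
\end{equation}
Since $B_zA_{v_z}=1-M_z^m$ and $v_1=v_z+(1-z^{-1})u_z$, we also have
\begin{equation}\label{eq:op}
A_{v_1}=K_z\,(1-z^{-1})A_{v_z}+(1-z^{-1})A_{u_z}M_z^m .
\end{equation}

Let $F_z=z^{S-s}F$ and $G_z=z^{S-s}G$. Checking the cases $h=0$ and $h=1$ gives $(1-z^{-1})v_z=\psi-\psi z^{-nh}$. Adding the cluster $(x,n)$ increases $S$ by $nh(x)$, so
\[
(1-z^{-1})A_{v_z}F_z=A_\psi F_z-G_z .
\]
Apply \eqref{eq:op} to $F_z$, take $\E_a$, and integrate over $a$ using \eqref{eq:der}. This gives
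\begin{align}
\int\E_aA_{v_1}F_z\,da={}&\E_{1/2}K_zF_z-\E_{-1/2}K_zF_z\nonumber\\
&-\int\E_aK_zG_z\,da+(1-z^{-1})\int\E_aA_{u_z}M_z^mF_z\,da .\label{eq:main}
\end{align}

Average \eqref{eq:main} over the circle $|z|=e^{1/(32r)}$. The average of $F_z$ is $F\one_{S=s}$, and $v_1=nh\psi$. So by \eqref{eq:mecke} the left side becomes $\int\E_a[F\one_{S=s}J_a]\,da$.

On this circle $|1-z^{-1}|^{-1}\le Cr$. Also $|F_z|\le2$ and $|G_z|\le2|G|$, because $S\le r$ wherever $F$ or $G$ is nonzero. By \eqref{eq:neumann} and \eqref{eq:K}, the second line of \eqref{eq:main} has modulus at most $Cr\int\|G\|_a\,da+Cr2^{-m}$.

It remains to treat the two boundary terms. The function $z\mapsto\E_aK_zF_z$ is holomorphic on the annulus, except for at most a simple pole at $1$ with residue $\E_aF$. For $a=-1/2$, move the circle out to $|z|=e^{\gamma/32}$. For $a=1/2$, move it in to $|z|=e^{-\gamma/32}$, which contributes the residue $\E_{1/2}F$.

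We have $-\log(2-e^y)\le y+2y^2$ for $|y|\le1/8$, and $rp_{-1/2}+\gamma r/4\le s\le rp_{1/2}-\gamma r/4$. So on each new circle, for the corresponding $a$, \eqref{eq:pgf} gives
\[
\|F_z\|_a^2\le\E_a|z|^{2(S-s)}\le\exp\Big(-\frac\gamma{16}\cdot\frac{\gamma r}4+2r\Big(\frac\gamma{16}\Big)^2\Big)=e^{-\gamma^2r/128}.
\]
By \eqref{eq:K}, both new averages are at most $(C/\gamma)e^{-\gamma^2r/256}$ in modulus. Finally, $|\E_{1/2}F-\E_0F|\le\int\|G\|_a\,da$ by \eqref{eq:der}.
\end{proof}

\noindent\textbf{Step 2: A signed distribution over bags.}
Let $\rho=(2+p)/5$ and $R(s)=\PP(\mathrm{Bin}(5r,\rho)=2r+s)$. This distribution has mean $rp$. By Hoeffding's inequality, its mass outside $I$ is at most $2e^{-\gamma^2r/40}$. Define
\[
\Sigma(\phi)=\int\E_{\tilde x\sim U_{P_a}}\big[R(S)\,J_a\,\phi(\tilde x,S)\big]\,da .
\]

When $N=r$, let $F^s(\omega)$ be the average of $\phi(\tilde x,s)$ over all orderings $\tilde x$ of the instances of $\omega$. Otherwise let $F^s=0$. Then $A_\psi F^s$ vanishes for $N\ge r$. For $N=j<r$, it equals $r2^{j-r}/(r-j)$ times the average of $\ip g\psi$ over the slices $g$ with count $s$ whose fixed instances are those of $\omega$. Jensen's inequality gives
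\[
\sum_{s\in I}R(s)\int\|A_\psi F^s\|_a^2\,da\le r^3\vis_\psi(\phi)^2 .
\]
Apply Lemma \ref{lem:cross} to $F^s$, multiply by $R(s)/\pi$, and sum over $s\in I$. The values $s\notin I$ contribute at most $\delta$, since $|J_a|\le2r$. By Cauchy--Schwarz,
\begin{equation}\label{eq:signed}
|\Sigma(\phi)-\E_{\N_p}\phi|\le r^C\vis_\psi(\phi)+\delta .
\end{equation}

\noindent\textbf{Step 3: Restoring conditional independence.}
Fix $a$, and put $\alpha_1=rp_a$ and $\alpha_0=r-\alpha_1$. Both are at least $\gamma r/2$. By the standard properties of the Dirichlet process \cite{ferguson}, a bag from $U_{P_a}$ can be generated as follows.
\begin{itemize}
\item For $y\in\{0,1\}$, draw independent Dirichlet processes $\mu_y$, with base measure $rP_a$ restricted to $\{h=y\}$.
\item Independently, draw labels $y_1,\dots,y_r$ with probability proportional to $\Gamma(\alpha_1+S)\Gamma(\alpha_0+r-S)$, where $S=\sum_iy_i$.
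\item Draw the $x_i$ independently from $\mu_{y_i}$.
\end{itemize}
Since $r\E_{P_a}f_a=r\gamma$, conjugacy gives
\begin{equation}\label{eq:post}
\E[\mu_1(f_a)\mid\tilde x]=\frac{r\gamma+J_a}{\alpha_1+S}.
\end{equation}
Given all of the above, draw two more independent variables,
\[
t_1\sim\mathrm{Beta}(\alpha_1+S,\ 2r+1-\alpha_1),\qquad t_0\sim\mathrm{Beta}(\alpha_0+r-S,\ 2r+1-\alpha_0).
\]

The weight $R(S)$ is proportional to $(\rho/(1-\rho))^S/\big((2r+S)!\,(3r-S)!\big)$. When it multiplies the joint density of the labels and $(t_0,t_1)$, every Gamma factor that involves $S$ cancels. What remains is a function of $(t_0,t_1)$ times
\[
\Big(\frac{\rho\, t_1}{(1-\rho)\,t_0}\Big)^S .
\]
So after reweighting by $R(S)$, the labels are \emph{iid} given $(t_0,t_1,\mu_0,\mu_1)$, and hence so are the instances. This stays true under a further reweighting by any nonnegative function of these four variables.

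We now replace $J_a$ by such a function. Let
\[
Z=(2r-\alpha_1)\frac{t_1}{1-t_1},\qquad Y=Z\,\mu_1(f_a)-r\gamma .
\]
The Beta moments give $\E[Z\mid\tilde x]=\alpha_1+S$ and $\E[Y^2\mid S]\le Cr^2$. Given $\tilde x$, the variables $Z$ and $\mu_1$ are independent. Hence $\E[Y\mid\tilde x]=J_a$ by \eqref{eq:post}, and we may replace $J_a$ by $Y$ in the definition of $\Sigma$.

We claim that $Y$ is rarely negative. Condition on $S=s\in I$, which does not change the law of $\mu_1$. We have $s\ge3rp/4\ge\alpha_1/2$. Since $0.9\cdot1.5\cdot0.8>1$, the event $Y<0$ requires
\[
Z<0.9(\alpha_1+s)\qquad\text{or}\qquad\mu_1(f_a)<0.8\,r\gamma/\alpha_1 .
\]
The ratio $t_1/(1-t_1)$ is a ratio of independent Gamma variables with shapes $\alpha_1+s\ge\gamma r/2$ and $2r+1-\alpha_1\ge r$. By the Chernoff bound, the first event has probability at most $Ce^{-c\gamma r}$.

For the second event, write $\mu_1$ as a normalized Gamma process $\mathcal G$ with shape measure $\alpha=rhP_a$. Put $g=f_a-0.8r\gamma/\alpha_1$, so that $|g|\le4$ and $\alpha(g)=0.2\gamma r$. With $y=\gamma/160$,
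\[
\PP(\mathcal G(g)<0)\le\E e^{-y\mathcal G(g)}=e^{-\alpha(\log(1+yg))}\le e^{-0.2y\gamma r+16y^2r}=e^{-\gamma^2r/1600}.
\]
Cauchy--Schwarz and the tail bound for $R$ now give $\E[R(S)Y_-]\le\delta$.

Replacing $Y$ by $Y_+$ therefore changes $\Sigma(\phi)$ by at most $\delta$. The result is a nonnegative multiple of a CI distribution $D'$, with $a$ as one more latent variable. The constant query has visibility $0$, so by \eqref{eq:signed} the multiple is $1\pm\delta$. Thus \eqref{eq:signed} holds with $\E_{D'}\phi(\tilde x,S)$ in place of $\Sigma(\phi)$.

\medskip\noindent\textbf{Step 4: Correcting the marginal.}
Let $P'$ be the marginal of $D'$. The query $s/r$ has visibility $0$, so $|\E_{P'}h-p|\le\delta$. If $|g|\le1$ and $\ip g\psi=0$, the query $g(x_1)$ also has visibility $0$, so $|\E_{P'}g-\E_Pg|\le\delta$. For any $|g|\le1$, the function $g-\ip g\psi h/\gamma$ is orthogonal to $\psi$ and bounded by $2/\gamma$. It follows that $P'$ and $P$ are within total variation distance $\delta$.

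A maximal coupling gives a Markov kernel that sends $P'$ to $P$ and moves a draw from $P'$ with probability at most $\delta$. Apply it independently to each instance, and call the result $D$. Then $D$ is CI and has marginal $P$. The bag and its count are unchanged with probability at least $1-r\delta$. This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:equiv}}

Every lower bound uses Theorem \ref{thm:hide} through the next lemma. Put $\theta=1/(4Tr^{C_0})$.

\begin{lemma}\label{lem:sim}
Suppose an SQ learner of query complexity $T$ learns $(\HH,P)$ from proportions with error $\epsilon$. Let $h\in\HH$ and $\psi$ satisfy \eqref{eq:setup} and $e^{-c_0\gamma^2r}\le\theta$. Run the learner with answers within $1/(2T)$ of $\E_{\N_p}\phi$. With probability at least $2/3$, either its output has error at most $\epsilon$ for $h$, or one of its queries has $\vis_\psi(\phi)\ge\theta$.
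\end{lemma}

\begin{proof}
Take $D$ from Theorem \ref{thm:hide}. If $\vis_\psi(\phi)<\theta$, our answer is within $1/T$ of $\E_D\phi$. So the run agrees with a valid run on $D$ until a query of larger visibility is asked.
\end{proof}

\noindent\textbf{From proportions to agnostic learning.}
Write the agnostic labels as $b\in\{-1,1\}$, with $\eta(x)=\E[b\mid x]$. We first build a weak learner. Assume $\ip\eta{2h-1}\ge\alpha$ for some $h\in\HH$. We produce a list of functions $\X\to[-1,1]$, of polynomial length, that with constant probability contains some $g$ with $|\ip\eta g|\ge1/\mathrm{poly}(d/\alpha)$. Repeating and testing the candidates then finds one.

Take $\epsilon=\alpha/4$. Let $r=\lceil K'\alpha^{-2}\log(2d/\alpha)\rceil$, or the next odd integer, and let $T$ be the cost of the LLP learner. Since $T$ is polynomial, a large constant $K'$ ensures $e^{-c_0\alpha^2r/64}\le\theta\le\alpha/2$. Let $\zeta=\theta^2/(100r)$.

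Put the constant $1$ on the list. This suffices if $|\E\eta|\ge\zeta$. Otherwise $\psi=(\eta-\E\eta)/2$ satisfies \eqref{eq:setup} with
\[
\gamma=\tfrac14\ip{2h-1}{\eta-\E\eta}\ge\alpha/8 .
\]

For every $p'$ in a grid of mesh $1/(16rT)$, run the learner for at most $T$ steps. Answer its queries by estimates of $\E_{\N_{p'}}\phi$ of accuracy $1/(4T)$, which need only unlabeled examples. We have $|\E_{\N_p}\phi-\E_{\N_{p'}}\phi|\le2r|p-p'|$, so Lemma \ref{lem:sim} applies to one of these runs.

For each output $g$, put $2g-1$ on the list. If $g$ has error at most $\alpha/4$ for $h$, then $\ip\eta{2g-1}\ge\alpha/2$.

In the other case of Lemma \ref{lem:sim}, some query has visibility at least $\theta$. A random slice $g$ of it has $|\ip g\psi|\ge\theta/2$ with probability at least $3\theta^2/4$, and then $|\ip g\eta|\ge\theta-\zeta\ge\theta/2$. To sample slices, accept an example $(x,b)$ with probability $(1+ab/2)/2$. The accepted $x$ is within total variation distance $\zeta$ of $P_a$, and a slice needs at most $r$ such draws. So it suffices to list $O(\theta^{-2})$ slices for every query and every value of $s$. This completes the weak learner.

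If the LLP learner is pooled, labeled samples are not needed. Every slice of $\Phi(s,\sum_if(x_i))$ has the form
\begin{equation}\label{eq:slices}
x\mapsto\Phi(s,\,j+nf(x)),\qquad 0\le s\le r,\quad 1\le n\le r,\quad 0\le j\le(r-n)T .
\end{equation}
We list all of these, at most $r^CT$ per query, and test each by one statistical query. Also, $\E_{\N_{p'}}\phi$ depends on $P$ only through the law of $f(x)$, which $T+1$ queries estimate to any inverse polynomial accuracy. So in this case the weak learner is an SQ learner.

It remains to boost. We recall the algorithm of \cite[Theorem 3.1]{feldman} to show that it preserves the SQ property. Keep a function $G:\X\to[-1,1]$, initially $0$. Run the weak learner on labels with conditional mean $(\eta-G)/2$, and add $-\sign G$ as a candidate. Let $\sigma\le\alpha$ be an inverse polynomial below the correlation that the weak learner guarantees.

If a test certifies $\ip{\eta-G}g\ge\sigma$ for a candidate $g$, replace $G$ by $G+\sigma g$, clipped to $[-1,1]$. This lowers $\E(\eta-G)^2$ by at least $\sigma^2$, so it happens at most $\sigma^{-2}$ times. At the end, $\ip{\eta-G}{2h-1}\le2\alpha$ for all $h\in\HH$, and $\ip{\eta-G}{\sign G}\ge-2\sigma$. Therefore
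\[
\ip\eta{\sign G}\ge\E|G|-2\sigma\ge\ip\eta{2h-1}-4\alpha .
\]
So $\sign G$ has excess error at most $2\alpha$. This proves (b) and one direction of (a).

\medskip\noindent\textbf{From agnostic learning to proportions.}
We apply the Frank--Wolfe method \cite{fw} to $Q(g)=\E(\bar g-\bar h)^2$, starting from $g=0$. Let $\sigma=\epsilon/(8r)$.

Given $g:\X\to[0,1]$, turn a bag into an example $(x_i,b)$, where $i$ is uniform and $b\in\{-1,1\}$ has mean $S/r-\bar g$. Then $x_i\sim P$, and $\E[bf(x_i)]=\E[(\bar h-\bar g)\bar f]$ for every $f$. Run the agnostic learner with accuracy $\sigma$, repeating to amplify its confidence. It returns $g':\X\to\{0,1\}$ with $\E[bg']\ge\E[bh]-\sigma$, that is,
\[
\E[(\bar h-\bar g)(\bar g'-\bar g)]\ge Q(g)-\sigma .
\]
Hence $Q(g+\sigma(g'-g))\le(1-2\sigma)Q(g)+3\sigma^2$. After $O(\sigma^{-1}\log\sigma^{-1})$ such updates, $Q(g)\le2\sigma$. By \eqref{eq:square}, the classifier $\one[g\ge1/2]$ has error at most $8r\sigma=\epsilon$. This proves (c).

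A query $\varphi_0(x)+b\varphi_1(x)$ of the agnostic learner has mean $\E[\bar\varphi_0+(S/r-\bar g)\bar\varphi_1]$. After rounding $\varphi_0,\varphi_1,g$ to a fine grid, this is a pooled query of polynomial cost. This completes (a). \qed

\subsection{Appendix of Section 6.1}

\noindent\textbf{Proof of Lemma \ref{lem:loss}}

Condition on the population, so that the $Z_i=g(x_i)-h(x_i)$ are \emph{iid}. Let $\bar Z$ be their average, let $\sigma=\E\sign Z_1$, and define
\[
W=\prod_{i=1}^r\big(1-\lambda(\sign Z_i-\sigma)\big).
\]
Each factor lies in $[0,2]$, has mean $1$, and has second moment at most $1+\lambda^2$. By independence, $\E[W\bar Z]=(1+\lambda\sigma)\E\bar Z-\lambda\E|Z_1|$. Hence
\[
\lambda\E|Z_1|\le2\E\bar Z_++\E[W\bar Z_-].
\]
Let $\Lambda=8e^{\lambda^2r}/\lambda$. We have $W\le\Lambda+W^2/\Lambda$ and $\E[W^2|\bar Z|]\le\E[W^2|Z_1|]\le4e^{\lambda^2r}\E|Z_1|$. So
\[
\E[W\bar Z_-]\le\Lambda\E\bar Z_-+\tfrac\lambda2\E|Z_1| .
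\]
Together these give $\frac\lambda2\E|Z_1|\le2\E L_\lambda(\bar Z)$. Now average over the population. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm:maj}(a)}

For $0<\beta<1/2$, every majority $h$ has a polynomial $g^*\ge h$ of degree $O(\beta^{-2})$ with $\E_P(g^*-h)\le\beta$ \cite[Proposition 4 and Theorem 10]{bgp}. Every halfspace has one of degree $O(\beta^{-2}\log^2(1/\beta))$ \cite{dgjsv}. We may assume $\E_Pg^*\le1$, since otherwise the constant $1$ does better. As $g^*\ge0$, its Fourier coefficients then lie in $[-1,1]$.

Take $\lambda=\frac12((\log d)/r)^{1/4}$ and $\beta=\epsilon\lambda/16$, and let $k$ be the resulting degree. Minimize the convex function $\E L_\lambda(\bar g-S/r)$ over multilinear polynomials of degree at most $k$ with coefficients in $[-1,1]$. Its value at $g^*$ is $\E_P(g^*-h)\le\beta$. By Lemma \ref{lem:loss}, any $g$ of value at most $2\beta$ has $\E_P|g-h|\le\epsilon/2$. Then $\one[g\ge1/2]$ has error at most $\epsilon$.

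There are at most $(d+1)^k$ coefficients, and the coordinates of a subgradient are $\E[L_\lambda'(\bar g-S/r)\bar\chi_V]$. Projected subgradient descent reaches value $2\beta$ with a number of steps and an inverse tolerance that are polynomial in $(d+1)^k$, $e^{\lambda^2r}$ and $1/\beta$. Round the answers and use a fixed rational step size. Projection is clipping, so all iterates lie on one grid, and the rescaled queries are pooled at polynomial cost. The total cost is $\exp(O(k\log d+\lambda^2r))$, which gives both bounds. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm:maj}(b) and (c)}

Let $t=\sqrt{r\log d}$ and let $k$ be as in (c). Let $V$ be a uniformly random set of size $k$, and put $m_V=2h_V-1$. The top Fourier coefficient of $m_V$ has absolute value $2^{1-k}\binom{k-1}{(k-1)/2}\ge c/\sqrt k$, and its sign depends only on $k$. Let $\psi_V=\pm\chi_V/2$ with that sign. Then $p=1/2$, and
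\[
\gamma^2r\ge ct,\qquad\binom dk\ge d^{k/2}\ge e^{t/4},\qquad r\le d\le e^{t/\sqrt K}.
\]
Suppose $T\le e^{c't}$, where $c'$ is small and $K$ is large. Then Lemma \ref{lem:sim} applies for every $V$. The run on $\N_{1/2}$ does not depend on $V$.

Its output $g$ is rarely accurate. For two sets $V,V'$, the inner product $\ip{m_V}{m_{V'}}$ is the Fourier weight of $m_V$ on the nonempty subsets of $V\cap V'$. By symmetry it lies in $[0,|V\cap V'|/k]$, so its mean over independent $V,V'$ is at most $k/d$. Let $\mathcal E$ be the event that $g$ has error at most $0.4$ for $h_V$. Then
\[
0.2\,\PP_V(\mathcal E)\le\big\langle 2g-1,\ \E_V[\one_{\mathcal E}\,m_V]\big\rangle\le\big\|\E_V[\one_{\mathcal E}\,m_V]\big\|_2\le\sqrt{k/d}=o(1).
\]
So with probability at least $1/2$, some query has $\vis_{\psi_V}(\phi)\ge\theta$.

For (b), the queries have at most $r^CT^2$ slices in total, by \eqref{eq:slices}. By Parseval's identity, each slice has correlation at least $\theta$ in absolute value with at most $\theta^{-2}$ of the $\psi_V$. The probability of a visible query is thus at most $r^CT^2\theta^{-2}e^{-t/4}<1/2$, a contradiction.

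For (c), exhaustive search suffices if $T>e^{c't}$, because $d^k\le e^t$. Otherwise, permute the coordinates of the parity examples at random, so that the hidden set $V$ is uniform. Run the learner with estimates of $\E_{\N_{1/2}}\phi$. The noisy labels have conditional mean $\chi_V/2$, so rejection sampling produces $P_a$, and hence random slices.

Draw $O(\theta^{-2})$ slices of each query. With constant probability one of them has $|\ip g{\chi_V}|\ge\theta$. Each slice is a known circuit, so the algorithm of \cite{km} lists all its Fourier coefficients of size at least $\theta$ in time $\mathrm{poly}(T,d,1/\theta)$. Testing the listed sets on fresh examples identifies $V$, and repetition raises the success probability. \qed

\subsection{Appendix of Section 6.2}

\begin{lemma}\label{lem:family}
Let $(h_i,\psi_i)$, $1\le i\le M$, satisfy \eqref{eq:setup} with $h_i\in\HH$ and with common $p$ and $\gamma$. Suppose $\E_P\psi_i^2\le\nu$ and $M\ge e^{\nu r}$. Suppose also that $|\ip{\psi_i}{\psi_j}|\le1/M$ and $|\ip{2h_i-1}{2h_j-1}|\le0.01$ for $i\ne j$. Then learning with error $0.4$ has query complexity at least $r^{-C}e^{c\gamma^2r}$.
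\end{lemma}

\begin{proof}
The Gram matrix of the $\psi_i$ has norm at most $2$. So $\sum_i\ip g{\psi_i}^4\le\sum_i\ip g{\psi_i}^2\le2$ whenever $|g|\le1$.

A random slice is a function of $r$ independent draws from $P_a$ and of randomness that does not depend on $i$. Let $\E'$ denote expectation when those draws come from $P$ instead. The likelihood ratio has second moment at most $(1+\nu/4)^r$. By Cauchy--Schwarz, $\vis_{\psi_i}(\phi)^4\le e^{\nu r/4}\,\E'\ip g{\psi_i}^4$. Since $\nu\ge\gamma^2$, the average of $\vis_{\psi_i}(\phi)^4$ over $i$ is at most $2e^{-\gamma^2r/2}$.

If one classifier has error at most $0.4$ for $n$ of the $h_i$, then $(0.2n)^2\le n+0.01n^2$, so $n\le34$. Run the learner on $\N_p$ and choose $i$ uniformly. The two events of Lemma \ref{lem:sim} have total probability at most
\[
34e^{-\gamma^2r}+2T\theta^{-4}e^{-\gamma^2r/2}.
\]
If $1\le T<r^{-C}e^{c\gamma^2r}$, with $c$ small and $C$ large, this is below $2/3$ and $e^{-c_0\gamma^2r}\le\theta$. That contradicts Lemma \ref{lem:sim}.
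\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:sq}(a)}

For the upper bound, a bag has $S\in\{0,r\}$ with probability at least $2^{-r}$, and then it reveals $h(x_1)$. Suppose $P(g\ne h)\ge\epsilon$, and put $e_y=\mu(g\ne h,\ h=y)$. By convexity,
\[
\PP\big(S\in\{0,r\},\ g(x_1)\ne h(x_1)\big)\ge\E[e_0^r+e_1^r]\ge(\epsilon/2)^r .
\]
So it suffices to learn $h$ with error below $(\epsilon/2)^r$ under the law of $x_1$ given $S\in\{0,r\}$. Halfspaces on the cube have a distribution-free SQ learner of polynomial cost \cite{bfkv}. Each of its queries is a ratio of two bag queries, with denominator at least $2^{-r}$.

For the lower bound, let $k$ be the largest odd integer such that $(7k)^{2n+1}\le d$, where $n=\lceil2\sqrt k\rceil$. Then $k=\Theta((\log d/\log\log d)^2)$. Let $z$ be uniform on $\{-1,1\}^{2k}$. Let $P$ be the law of the vector of all monomials in $z$ of degree at most $2n+1$, padded with ones to length $d$.

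For $|V|=k$, put $u=\sum_{j\in V}z_j$ and $q(u)=\prod_{|j|\le n}(u-2j)$. Both $q(u)$ and $\chi_V(z)=(-1)^{(k-u)/2}$ alternate in sign on the odd integers with $|u|\le2n+1$. Choose the sign in $h_V=\one[\pm q(u)>0]$ so that $2h_V-1=\chi_V$ there. By Hoeffding's inequality, the two functions differ with probability at most $2e^{-8}<0.001$.

The monomial coefficients of $q(u)$ are integers of total absolute value at most $(k+2n)^{2n+1}\le d$, so $h_V\in\HH$. Since $q$ is odd, $p=1/2$. Take $\psi_V=\sqrt\nu\,\chi_V$ with $\nu=\min(1,k/(2r))$. These functions are orthogonal, and there are $\binom{2k}k\ge e^{\nu r}$ of them. Also $\gamma\ge0.49\sqrt\nu$, and $|\ip{2h_V-1}{2h_{V'}-1}|\le0.004$ for $V\ne V'$. Lemma \ref{lem:family} applies with $\gamma^2r\ge c\min(r,k)$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm:sq}(b)}

Let $W=C'r^{1/3}$ for a large constant $C'$, and let $M=\lfloor e^{W^2/2}\rfloor$. Since $\log M=o(d)$, random choice gives unit vectors $w_1,\dots,w_M$ with $|w_i\cdot w_j|\le0.01$ for $i\ne j$. Define
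\[
h_i(x)=\one[w_i\cdot x>0],\qquad\psi_i(x)=\frac1W\int_W^{2W}\sin(\xi\, w_i\cdot x)\,d\xi .
\]
Then $|\ip{2h_i-1}{2h_j-1}|=\frac2\pi|\arcsin(w_i\cdot w_j)|\le0.01$. Since $|\psi_i|\le\min\{1,2/(W|w_i\cdot x|)\}$, we may take $\nu=C/W$. For large $C'$ this gives $M\ge e^{\nu r}$.

For standard Gaussians $u,u'$ with correlation $\varrho$,
\begin{align*}
\E[\sin(\xi u)\sin(\xi'u')]&=e^{-(\xi^2+\xi'^2)/2}\sinh(\varrho\xi\xi'),\\
\E[\sign(u)\sin(\xi u)]&=\sqrt{2/\pi}\;e^{-\xi^2/2}\int_0^\xi e^{y^2/2}\,dy .
\end{align*}
The first identity gives $|\ip{\psi_i}{\psi_j}|\le e^{-W^2/2}\le1/M$. The second expression is at least $c/\xi$ for $\xi\ge1$, so $\gamma\ge c/W$. Lemma \ref{lem:family} applies with $\gamma^2r\ge c\,r^{1/3}$. \qed

\end{document}
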